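\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bB}{\mathbb B}
\newcommand{\bG}{\mathbb G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\ve}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\newcommand{\Lip}[1]{[#1]_{\rm Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[2]{\par\smallskip\noindent{\sc Step~#1} (\emph{#2}).}

\title{The $\cW_2$-convergence rate of the empirical measure\\ of a confluent diffusion and the rank of its noise}
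\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stationary diffusion in $\R^d$ with Lipschitz, strongly confluent coefficients and sufficiently many moments, whose noise is nondegenerate in $k\ge0$ directions. We bound the quadratic Wasserstein distance between its empirical measure and its invariant distribution, in mean square and almost surely. The exponent obtained is optimal whenever $k\ge3$, $k=d$ or $d\ge6$. Four noisy directions always give the elliptic exponent $1/\max(2,d-2)$. Three do not: for $k=3$ and $d=4$ the optimal exponent is $2/5$. Without any nondegeneracy, the exponent $1/d$ is reached if and only if $d\ge3$.
\end{abstract}

\section{Introduction}

This note concerns the speed at which one trajectory of an ergodic Stochastic Differential Equation (SDE) recovers the invariant distribution, in the Wasserstein distance $\cW_2$. For an elliptic diffusion on a compact $d$-dimensional manifold the error is of order $t^{-1/\max(2,d-2)}$, up to a logarithm when $d=4$, see \cite{WZ,Wsurvey}. The proofs, and their extension in \cite{Wang}, need heat kernel bounds for a reversible diffusion attached to the invariant distribution. In the ergodic simulation of McKean--Vlasov equations \cite{DJL,CP2} much less is available. The coefficients are Lipschitz and solutions driven by the same noise approach each other, but the noise may be degenerate and the invariant distribution singular.

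In this setting, for a bounded diffusion coefficient, Chassagneux and Pag\`es \cite{CP1} obtained the exponent $\frac1{2(d+3)}$. Under uniform ellipticity they obtained $\frac1{2(d+2)}$, also almost surely. They suggested in \cite[Section 1.1]{CP2} that $\frac1d$ should be reachable. Given enough moments, Schilling, Wang, Wu and Zhu \cite{SWWZ} have since proved $\frac1{2d+1}$ for $d\ge3$ under $\cW_1$-contractivity, and $\min(\frac14,\frac1d)$ under an $L^2$ spectral gap. Pag\`es and Panloup \cite{PP} reach $\min(\frac14,\frac1d)$, up to an arbitrarily small loss, for uniformly elliptic equations. Both papers use the dyadic bound of Fournier and Guillin \cite{FG}, which does not go beyond $\frac14$. We go beyond it, and show that the answer depends on the rank of the noise.

Let $W$ be a $d'$-dimensional Brownian motion and consider the SDE in $\R^d$
\begin{equation}\label{sde}
dX_t=B(X_t)\,dt+\Sigma(X_t)\,dW_t .
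\end{equation}
For some $L,\alpha,\varsigma>0$ and all $x,y\in\R^d$, we assume
\begin{align*}
(HL):&\quad |B(x)-B(y)|+\|\Sigma(x)-\Sigma(y)\|_F\le L|x-y|,\\
(HC):&\quad 2(B(x)-B(y)\,|\,x-y)+\|\Sigma(x)-\Sigma(y)\|_F^2\le-\alpha|x-y|^2,\\
(H_k):&\quad \Sigma(x)\text{ has at least $k$ singular values larger than or equal to }\varsigma .
\end{align*}
Thus $(H_0)$ is void and $(H_d)$ is uniform ellipticity. The noisy directions may depend on $x$, and no hypoellipticity is assumed. Under $(HL)$ and $(HC)$ there is a unique invariant distribution $\mu$. It has a second moment, and all moments if $\Sigma$ is bounded, see \cite{CP1}. We take $X_0\sim\mu$ and set
\[
\nu_t=\frac1t\int_0^t\delta_{X_s}\,ds,\qquad \cE(t)=\big(\E\,\cW_2^2(\nu_t,\mu)\big)^{1/2}.
\]
With $k'=\max(k,1)$ and $\kappa=\min(k',2)$, define $\zeta_{d,k}$ by
\begin{equation}\label{zeta}
\frac1{\zeta_{d,k}}=\max\Big(d-\kappa,\ 2+\frac{d-k'}2\Big).
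\end{equation}

\begin{Theorem}\label{upper}
For every $\zeta<\zeta_{d,k}$ there is $a=a(d,k,\zeta)>0$ with the following property. If $(HL)$, $(HC)$, $(H_k)$ hold and $\int|x|^{2+a}\mu(dx)<\infty$, then
\[
\Big(\E\sup_{t\le s\le2t}\cW_2^2(\nu_s,\mu)\Big)^{1/2}=O(t^{-\zeta})\qquad\text{and}\qquad \cW_2(\nu_t,\mu)=o(t^{-\zeta})\quad\P\text{-a.s.}
\]
In particular, if $\Sigma$ is bounded, this holds for every $\zeta<\zeta_{d,k}$.
\end{Theorem}

The \emph{optimal exponent} $\zeta^*_{d,k}$ is the supremum of the $\zeta$ for which there exists $a$ such that $\cE(t)=O(t^{-\zeta})$ for every equation in $\R^d$ satisfying $(HL)$, $(HC)$, $(H_k)$ and $\int|x|^{2+a}d\mu<\infty$. Theorem \ref{upper} gives $\zeta^*_{d,k}\ge\zeta_{d,k}$.

\begin{Theorem}\label{lower}
\begin{enumerate}
\item[i)] $\zeta^*_{d,k}\le1/\max(2,d-\kappa)$, and the examples have a bounded $\Sigma$.
\item[ii)] If $k'<d$, then $\zeta^*_{d,k}\le 3/(d-k'+6)$.
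\item[iii)] $\zeta^*_{4,3}=2/5$.
\end{enumerate}
\end{Theorem}

Together, the two theorems give the following values of $\zeta^*_{d,k}$, or intervals containing it.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|cccccc}
 & d=1&d=2&d=3&d=4&d=5&d\ge6\\ \hline
k\le1&\frac12&[\frac25,\frac37]&[\frac13,\frac38]&[\frac27,\frac13]&\frac14&\frac1{d-1}\\
k=2&&\frac12&[\frac25,\frac37]&[\frac13,\frac38]&[\frac27,\frac13]&\frac1{d-2}\\
k=3&&&\frac12&\frac25&\frac13&\frac1{d-2}\\
k\ge4&&&&\frac12&\frac13&\frac1{d-2}
\end{array}
\]

\begin{Corollary}
$(a)$ $\zeta^*_{d,k}$ equals the elliptic exponent $1/\max(2,d-2)$ in every dimension $d\ge k$ if and only if $k\ge4$.

\noindent$(b)$ For $d\ge2$, $\zeta^*_{d,k}=\frac12$ if and only if $k=d\le4$.

\noindent$(c)$ $\zeta^*_{d,0}\ge\frac1d$ if and only if $d\ge3$.
\end{Corollary}

\begin{Remark}
Six entries of the table remain undetermined. We do not track logarithmic factors or the best value of $a$. The examples in ii) and iii) have any prescribed finite number of moments, but their $\Sigma$ grows linearly. For bounded $\Sigma$, we show Theorem \ref{upper} to be optimal only where it meets i).
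\end{Remark}

The upper bound starts from the fact that $\cW_2^2$ is detected by a test function with bounded Hessian whose gradient has size $\cW_2$ in $L^2(\mu)$. We approximate such functions in linear spaces of small dimension. Confluence gives a Poincar\'e inequality at the largest scale; localising potentials in this way is familiar in the estimation of transport maps \cite{HR}. At smaller scales we shift the Brownian path, as in Bismut's approach to Malliavin calculus \cite{Bis}. This shows that $\mu$ is spread along $k$-dimensional sheets, so that a test function is almost determined by its values on a few slices of dimension $d-k$. The lower bounds ii) and iii) come from equations whose invariant distribution splits into many rooms separated by nearly empty walls.

Section \ref{s2} contains the preliminary estimates. Theorem \ref{upper} is proved in Section \ref{s3} and Theorem \ref{lower} in Section \ref{s4}. Two technical lemmas are proved in the appendix.

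\paragraph{Notations}
$\bullet$ For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$ and $\|\cdot\|_p$ for that of $L^p(\P)$.

$\bullet$ $(P_s)$ is the semigroup of \eqref{sde}, and $\Lip f$ is the Lipschitz constant of $f$.

$\bullet$ Dyadic numbers are powers of $2$. Dyadic cubes of a given side partition $\R^d$.

$\bullet$ The constants $c,C>0$ may change from line to line. They never depend on $t$ or on the scales $r,\ell,\lambda$.

\section{About test functions and preliminary estimates}\label{s2}

The first inequality in $(b)$ below is the comparison of $\cW_2^2$ with the Zolotarev distance, due to Rio on the line and to Bo{\l}botowski and Bouchitt\'e \cite{BB} in $\R^d$. We need it together with a bound on the gradient.

\begin{Lemma}\label{dual}
Let $\nu$ be a probability measure with a second moment, and $w=\cW_2(\nu,\mu)$.

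\noindent$(a)$ If $\nabla f$ is Lipschitz, then $(\nu-\mu)(f)\le\|\nabla f\|_\mu\,w+\frac12\Lip{\nabla f}\,w^2$.

\noindent$(b)$ There is $f$ with $\Lip{\nabla f}\le2$ such that $(\nu-\mu)(f)\ge w^2/2$ and $\|\nabla f\|_\mu\le2w$.
\end{Lemma}

\begin{proof}
For $(a)$, integrate Taylor's formula against an optimal coupling of $\mu$ and $\nu$. This coupling is carried by $\{(x,y):y\in\partial\varphi(x)\}$ for a proper lower semicontinuous convex $\varphi$ \cite[Theorem 2.12]{Vil}. Set
\[
f(z)=\min_x\big\{\varphi(x)+\tfrac12|2z-x|^2\big\}-|z|^2 .
\]
Every $z$ is uniquely of the form $\frac{x+y}2$ with $y\in\partial\varphi(x)$, the point $x$ being the minimiser, and then $\nabla f(z)=y-x$. Monotonicity of $\partial\varphi$ gives $|(y-x)-(y'-x')|\le|(y+x)-(y'+x')|$, that is, $\Lip{\nabla f}\le2$. Expanding at $z$, we get $f(y)-f(x)\ge\frac12|y-x|^2$ and $|\nabla f(x)|\le2|y-x|$. Integration yields $(b)$.
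\end{proof}

The next lemma follows from the Bakry--\'Emery semigroup argument \cite{BGL}, see the appendix.

\begin{Lemma}\label{poinc}
If $\mu$ has a fourth moment and $\nabla f$ is Lipschitz, then
\[
\|f-\mu(f)\|_\mu^2\le\int_0^\infty e^{-\alpha s}\,\E\big[\|\Sigma(X_0)\|^2|\nabla f(X_s)|^2\big]ds .
\]
\end{Lemma}

We also use a standard restarting device. Let $H\ge1$ be an integer and let $\xi_1,\xi_2,\dots$ be independent with law $\mu$, independent of $(X_0,W)$. Put $\tilde X=X$ on $[0,H)$. On the \emph{block} $[jH,(j+1)H)$, $j\ge1$, let $\tilde X$ be the solution of \eqref{sde} started from $\xi_j$ at time $(j-1)H$. Each block of $\tilde X$ has the law of $(X_s)_{s<H}$, and any family of pairwise non-adjacent blocks is independent. By $(HC)$ and It\^o's formula,
\begin{equation}\label{block}
\E|X_s-\tilde X_s|^2\le Ce^{-\alpha H},\qquad s\ge0 .
\end{equation}
We write $\tilde\nu_t$ for the empirical measure of $\tilde X$.

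\medskip
Until the end of Section \ref{s3}, $(HL)$, $(HC)$ and $(H_k)$ hold, and $\mu$ is not a Dirac mass (otherwise $\nu_t=\mu$). We fix a small $\ve>0$, let $t$ be a large power of $2$, and set
\[
\Lambda=t^\ve,\qquad h=\Lambda^{-8},\qquad\delta=t^{-2},\qquad\bB=\{|x|\le\Lambda\}.
\]
We write $u\preceq v$ if $u\le C\Lambda^{c(d)}v$, where $c(d)$ depends only on $d$. A quantity is \emph{negligible} if it is $O(t^{-p})$ for every $p$, uniformly in the other variables.

Let $|x|\le2\Lambda$, $0<s\le h$, and let $O$ be a $d'\times j$ matrix with orthonormal columns, $j\le d$. For $w$ in the grid $\bG=\delta\Z^j\cap[-1,1]^j$, let $\Psi(w)=X^w_s$, where
\[
dX^w_u=\big(B(X^w_u)+s^{-1/2}\Sigma(X^w_u)Ow\big)du+\Sigma(X_u^w)\,dW_u,\qquad X_0^w=x .
\]

\begin{Lemma}\label{sheet}
Let $\vartheta=\sqrt s\,\|\Sigma(x)\|+s|B(x)|$. There is an event $A$, with $\P(A^c)$ negligible, on which
\begin{equation}\label{flat}
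|\Psi(w)-\Psi(w')-\sqrt s\,\Sigma(x)O(w-w')|\le\Lambda\sqrt s\,\vartheta\,|w-w'|\qquad\text{for all }w,w'\in\bG .
\end{equation}
Moreover, for $w\in\bG$, every Borel function $g\ge0$ and every Borel set $Q$,
\begin{equation}\label{girs}
\E[\1_Ag(\Psi(w))]\le\Lambda P_sg(x),\qquad P_s(x,Q)\le\Lambda\,\P(A,\Psi(w)\in Q)+\text{negligible}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $\|\cdot\|_*$ be the $L^p$ norm of the supremum over $[0,s]$. The drift of $X^w$ is $Cs^{-1/2}$-Lipschitz, so the Burkholder--Davis--Gundy and Gronwall inequalities give $\|X^w-x\|_*\le C_p\vartheta$, and then $\|X^w-X^{w'}\|_*\le C_p\vartheta|w-w'|$. Subtracting the two equations, the left side of \eqref{flat} has $L^p$ norm at most
\[
C_p\sqrt s\,\big(\|X^w-x\|_*|w-w'|+\|X^w-X^{w'}\|_*\big)\le C_p\sqrt s\,\vartheta|w-w'| .
\]
Since $p$ is arbitrary and there are $O(t^{4d})$ pairs, \eqref{flat} fails with negligible probability.

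Let $\eta=O^\top W_s/\sqrt s$, a standard Gaussian vector, and include in $A$ the condition $|\eta|\le(\log t)^{2/3}$. By the Cameron--Martin theorem, $P_sg(x)=\E[e^{-(w|\eta)-|w|^2/2}g(\Psi(w))]$. The density is bounded in $L^2$, and on $A$ it lies in $[\Lambda^{-1},\Lambda]$. This gives \eqref{girs}.
\end{proof}

Note that $\Lambda\vartheta\le C\Lambda^{-2}$. The exponent $\kappa$ enters through the following estimate.

\begin{Lemma}\label{occ}
There is a number $K\preceq1$ such that, outside an event of negligible probability, $\int_0^1\1_Q(X_s)ds\le K\lambda^\kappa$ for every dyadic cube $Q$ of side $\lambda\in[1/t,1]$ meeting $\bB$.
\end{Lemma}

\begin{proof}
We first show that $P_s(x,Q)\preceq\lambda^\kappa/s$ for $x\in Q$ and $s\le h$.

If $k\ge2$, let $O$ consist of two leading right singular vectors of $\Sigma(x)$. On $A$ we have $|\Psi(w)-\Psi(w')|\ge\frac12\varsigma\sqrt s|w-w'|$, so the proportion of $w\in\bG$ with $\Psi(w)\in Q$ is at most $C\lambda^2/s$. Average the second inequality of \eqref{girs} over $w$.

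Let $k\le1$ and $\sigma=\|\Sigma(x)\|$. If $\sigma\ge\sqrt s/\Lambda$, then $\Lambda\vartheta\le C\sigma/\Lambda$. The same argument with one singular vector bounds the proportion by $C(\lambda/(\sigma\sqrt s)+\delta)\le C\Lambda\lambda/s$. Suppose now that $\sigma<\sqrt s/\Lambda$. We have $\inf(|B|+\|\Sigma\|)>0$, because $|B|\to\infty$ at infinity by $(HC)$, and a common zero would make $\mu$ a Dirac mass. Hence $|B(x)|\ge c$, while
\[
\|\Psi(0)-x-sB(x)\|_p\le C_p\sqrt s(\sigma+\vartheta)\le C_p\,s/\Lambda .
\]
So $P_s(x,Q)$ is negligible unless $s\le C\lambda$, and in that case the claim is trivial.

Integrating in $s$, we find $K_0$ with $1\le K_0\preceq1$ and $\sup_{x\in Q}\int_0^hP_s(x,Q)ds\le K_0\lambda^\kappa$. Ordering the times and using the Markov property (Kac's moment formula), we get
\[
\E\Big(\int_0^h\1_Q(X_s)ds\Big)^p\le p!\,(K_0\lambda^\kappa)^{p-1}.
\]
This integral therefore exceeds $\Lambda K_0\lambda^\kappa$ with negligible probability. Cover $[0,1]$ by $\lceil1/h\rceil$ intervals and take a union bound over the cubes.
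\end{proof}

\section{$L^2$ and $a.s.$ convergence}\label{s3}

We assume that $\mu$ has a moment of order $2+a=20/\ve$, so that $\P(\sup_{s\le1}|X_s|>\Lambda)=O(t^{-20})$. Put $\omega=t^{-\zeta_{d,k}}\ge t^{-1/2}$, and take $\ve<\zeta_{d,k}/6$. Let
\[
\cF=\{f:\ \Lip{\nabla f}\le2,\ \mu(f)=0,\ \|\nabla f\|_\mu\le4\Lambda\},\qquad N(f)=\|\nabla f\|_\mu+\omega .
\]
For $f\in\cF$ we have $|\nabla f(x)|\le C\Lambda(1+|x|)$ and $|f(x)|\le C\Lambda(1+|x|^2)$. Distinguishing in Lemma \ref{poinc} whether $X_0\in\bB$ or not, we obtain
\begin{equation}\label{top}
\|f\|_\mu\preceq N(f).
\end{equation}
Let $f^{(r)}$ be equal, on each dyadic cube of side $r$, to the first order Taylor polynomial of $f$ at the centre. Then $|f-f^{(r)}|\le Cr^2$.

A subspace of $L^2(\mu)$ has \emph{type} $(\lambda,n)$ if it is a sum, over the dyadic cubes $Q$ of side $\lambda$, of spaces of dimension at most $n$ made of functions vanishing outside $Q\cap\bB$. We call $\lambda^{\kappa-d}n$ its \emph{weight}. The spaces below depend on an auxiliary random parameter, independent of everything else. Expectation in this parameter is denoted by $\bar\E$.

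\begin{Proposition}\label{approx}
Let $\ell\in[\omega,\Lambda^{-5}]$ be dyadic, and let $r$ be the dyadic number with $r\le\sqrt{\ell\omega}<2r$. Put $\lambda=r$ if $k\le2$ and $\lambda=\ell$ if $k\ge3$. There is a random space $E_\ell$ of type $(\lambda,n)$ such that
\[
\lambda^{\kappa-d}n\preceq t\omega^2\ell^{-2}\qquad\text{and}\qquad\bar\E\,\dist_{L^2(\mu)}(f\1_\bB,E_\ell)^2\preceq\ell^2N(f)^2\quad\text{for all }f\in\cF .
\]
\end{Proposition}

\begin{proof}
\step{1}{Reduction} It suffices to obtain a weight $\preceq\ell^{\kappa-k'}r^{k'-d}$. Indeed,
\[
\ell^{2+\kappa-k'}(\ell\omega)^{(k'-d)/2}\le t\omega^2
\]
holds at $\ell=\omega$ and at $\ell=1$ by \eqref{zeta}, hence in between. If $k\le2$, then $\kappa=k'$ and the functions $\1_\bB f^{(r)}$ will do, with $n=d+1$. Let $k\ge3$. We need $n\preceq(\ell/r)^{d-k}$.

\step{2}{Sliding to a slice} On a separate probability space, draw $x$ with law $\mu$ and let $\xi$ be the solution at time $h$ started from $x$. Then $\xi\sim\mu$. When $|x|\le2\Lambda$, apply Lemma \ref{sheet} with $s=h$, $j=k$ and a measurable choice of $O$ for which the singular values of $\Sigma(x)O$ are at least $\varsigma$. Thus $\xi=\Psi(0)$. We include $|x|\le2\Lambda$ in $A$, so that $\P(A^c)=O(t^{-20})$. On $A$, the map $\Psi$ is $1$-Lipschitz.

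Let $I\subset\{1,\dots,d\}$ index a $k\times k$ minor of $\Sigma(x)O$ of largest modulus, and let $\pi_I$ be the coordinate projection. By Cramer's rule, each row of $\Sigma(x)O$ is a combination of the rows in $I$ with coefficients in $[-1,1]$. So $M=\pi_I\Sigma(x)O$ satisfies $\|M^{-1}\|\le C$. By \eqref{flat}, on $A$ the map
\[
\Phi(w)=h^{-1/2}M^{-1}\pi_I(\Psi(w)-\xi)-w
\]
is $\frac12$-Lipschitz on $\bG$ and vanishes at $0$. Extend it to $\R^k$ by Kirszbraun's theorem.

Let $x_Q+[0,\ell)^d$ be the dyadic cube $Q$ containing $\xi$, and let $u\in[0,\ell)^d$. By the contraction principle, the equation $w+\Phi(w)=h^{-1/2}M^{-1}\pi_I(x_Q+u-\xi)$ has a unique solution, of norm at most $C\ell/\sqrt h\le C/\Lambda$. Let $w(u)$ be a nearest grid point. Since $\sqrt h\|M\|\le C\Lambda^{-3}$,
\begin{equation}\label{slice}
|w(u)|\le C\ell/\sqrt h\preceq\ell,\qquad|\pi_I(\Psi(w(u))-x_Q-u)|\le\delta .
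\end{equation}

\step{3}{The space} The auxiliary parameter is $u$, uniform on $[0,\ell)^d$. Let $E_\ell$ be the range of the linear map
\[
T_uf(y)=\1_\bB(y)\,\E\big[\1_A\,f^{(r)}(\Psi(w(u)))\,\big|\,\xi=y\big].
\]
By \eqref{slice}, the restriction of $T_uf$ to $Q$ involves $f^{(r)}$ only at points within distance $\preceq\ell$ of $Q$ and within $\delta$ of one of the $\binom dk$ slices $\{z:\pi_I(z-x_Q-u)=0\}$. These points lie in $\preceq(\ell/r)^{d-k}$ cubes of side $r$. This is the required bound on $n$.

\step{4}{The error} By Jensen's inequality,
\[
\|f\1_\bB-T_uf\|_\mu^2\preceq\P(A^c)+r^4+\E\big[\1_A|f(\Psi(w(u)))-f(\Psi(0))|^2\big].
\]
The first two terms are $O(\ell^2\omega^2)$. By \eqref{slice}, for a fixed outcome in $A$, the variable $w(u)$ takes each value with probability at most $(2\delta/\ell)^k$. It ranges in a deterministic set of $\preceq(\ell/\delta)^k$ grid points. The average in $u$ of the last term is therefore
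\[
\preceq\max_{w\in\bG,\ |w|\le C\ell/\sqrt h}\E\big[\1_A|f(\Psi(w))-f(\Psi(0))|^2\big].
\]
Join $0$ to $w$ by a path of $\preceq\ell/\delta$ neighbouring grid points $w_i$. By \eqref{girs} and the invariance of $\mu$, the increment of $\1_Af(\Psi(\cdot))$ along one step has $L^2$ norm at most
\[
\delta\|\1_A\nabla f(\Psi(w_i))\|_2+\delta^2\le\delta\big(\Lambda^{1/2}\|\nabla f\|_\mu+\delta\big).
\]
Summing the steps completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
\step{1}{Fluctuations on one space} Take $H=\lceil\Lambda\rceil$. Call a block of $\tilde X$ \emph{good} if it stays in $\bB$ and each of its unit time intervals satisfies the bounds of Lemma \ref{occ}. A block is bad with probability $O(t^{-19})$. Let $m_j$ be the empirical measure of block $j$ if it is good, and $0$ otherwise. Then $\bar m=\E m_j\le\mu$. For $t/(2H)\le n\le2t/H$, set
\[
\Delta_n=\frac1n\sum_{j<n}(m_j-\bar m).
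\]
Let $E$ have type $(\lambda,n')$ with $\lambda\in[1/t,1]$, and let $\|\Delta_n\|_E$ be the norm of $\Delta_n$ as a linear form on $E$. This form is a.s. well defined, since a fixed $\mu$-null set is a.s. $m_j$-null. The space $E$ has an orthonormal basis of $\preceq\lambda^{-d}n'$ functions, each supported in one cube $Q$. For such a function $g$,
\[
\E\,m_j(g)^2\le\E[m_j(Q)m_j(g^2)]\le K\lambda^\kappa .
\]
Doob's inequality, applied separately to the even and the odd blocks, gives
\begin{equation}\label{trace}
\E\max_n\|\Delta_n\|_E^2\preceq t^{-1}\lambda^{\kappa-d}n' .
\end{equation}

\step{2}{Chaining} Let $\ell_0>\dots>\ell_J$ be the dyadic numbers in $[\omega,\Lambda^{-5}]$, and $\ell_{J+1}=\ell_J$. For $f\in\cF$ and $0\le i\le J$, let $f_i$ be the orthogonal projection of $f\1_\bB$ on $E_{\ell_i}$. Put $f_{-1}=0$ and $f_{J+1}=\1_\bB f^{(\ell_J)}$.

Consecutive levels use cubes of comparable sides. Hence $f_i-f_{i-1}$ lies in a random space $F_i$, not depending on $f$, of weight $\preceq t\omega^2\ell_i^{-2}$. By Proposition \ref{approx}, and by \eqref{top} when $i=0$, we have $\bar\E\|f_i-f_{i-1}\|_\mu^2\preceq\ell_i^2N(f)^2$. Also, $\Delta_n$ is carried by $\bB$, where $|f-f_{J+1}|\le C\omega^2$. Thus
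\[
|\Delta_n(f)|\le C\omega^2+\sum_{i=0}^{J+1}\|\Delta_n\|_{F_i}\|f_i-f_{i-1}\|_\mu .
\]
Apply $\bar\E$ and the Cauchy--Schwarz inequality. Almost surely, for all $n$ and all $f\in\cF$,
\begin{equation}\label{chain}
|\Delta_n(f)|\le C\omega^2+\Gamma N(f),\qquad\text{where}\quad\Gamma\preceq\sum_i\ell_i\big(\bar\E\max_n\|\Delta_n\|_{F_i}^2\big)^{1/2}.
\end{equation}
Since $J=O(\log t)$, \eqref{trace} gives $\E\Gamma^2\preceq\omega^2$.

\step{3}{Conclusion} Let $w_n=\cW_2(\tilde\nu_{nH},\mu)$. Suppose that all the blocks contained in $[0,2t]$ are good. Then $w_n\le2\Lambda$, so the function $f$ of Lemma \ref{dual}$(b)$, once centred, belongs to $\cF$. The measure $\mu-\bar m\le\mu$ has mass $O(t^{-19})$, whence $(\mu-\bar m)(|f|)\le\omega^2$. Now \eqref{chain} gives
\[
\tfrac12w_n^2\le C\omega^2+\Gamma(2w_n+\omega),\qquad\text{so that}\qquad w_n^2\le C(\omega^2+\Gamma^2).
\]
The opposite event has probability $O(t^{-18})$, and $\max_nw_n^2\le C+Ct^{-1}\int_0^{2t}|\tilde X_s|^2ds$ is bounded in $L^2$. Therefore $\E\max_nw_n^2\preceq\omega^2$.

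For $s\in[t,2t]$ and $n=\lfloor s/H\rfloor$, the convexity of $\cW_2^2$ and the triangle inequality yield
\[
\cW_2^2(\nu_s,\mu)\le2w_n^2+\frac Ct\int_0^{2t}|X_u-\tilde X_u|^2du+\frac{CH}t\Big(1+\sup_{u\le2t}|X_u|^2\Big).
\]
We use \eqref{block} and $\E\sup_{u\le2t}|X_u|^2\le Ct^{2/(2+a)}\preceq1$, and obtain
\[
\E\sup_{t\le s\le2t}\cW_2^2(\nu_s,\mu)\le Ct^{c(d)\ve-2\zeta_{d,k}} .
\]
Choose $\ve$ with $c(d)\ve<2(\zeta_{d,k}-\zeta)$. The first assertion follows. Multiplying by $t^{2\zeta}$ and summing over the powers of $2$ gives the second.
\end{proof}

\section{Lower bounds}\label{s4}

The notation $\ve,\delta,h,\Lambda,K$ of the previous sections is released.

\begin{proof}[Proof of Theorem \ref{lower} i)]
For the Ornstein--Uhlenbeck process $dX=-Xdt+dW$ we have $\cE(t)\ge\|\int x\,d\nu_t\|_2\ge ct^{-1/2}$. Sampling the path at $n$ equally spaced times changes $\nu_t$ by at most $C\sqrt{t/n}$ in mean square $\cW_2$ distance. A measure with $n$ atoms is at distance at least $cn^{-1/d}$ from the Gaussian law. For $d\ge3$, taking $n$ equal to a large multiple of $t^{d/(d-2)}$ gives $\cE(t)\ge ct^{-1/(d-2)}$.

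For $k\le1$ and $d\ge2$, consider $dX=-d\cdot X\,dt+\Pi(X)dW+(1-|X|)_+dW'$. Here $\Pi$ is the projection on the unit ball, $W$ is scalar and $W'$ is $d$-dimensional. Then $(HL)$, $(HC)$ and $(H_1)$ hold. The law $\mu$ is rotation invariant and charges $\{|x|\ge3\}$. Outside the unit ball the motion is radial. So the part of the path outside $\{|x|\le2\}$ lies on $n_t$ rays, where $n_t-1$ is at most the number of upcrossings of $[1,4]$ by $|X|^2$, and $\E n_t\le Ct$. With probability at least $\frac12$, half of the $\mu$-mass of $\{|x|\ge3\}$ is then at distance at least $ct^{-1/(d-1)}$ from the path.
\end{proof}

The other two bounds rest on the following lemmas. The first turns rooms into a lower bound.

\begin{Lemma}\label{rooms}
Assume $(HL)$ and $(HC)$, and let $b\ge1$, $\gamma\ge0$, $0<\ve\le\frac1{10}$. Suppose that along a sequence $r\to0$, with $K=r^{-\ve}$, there are $N\ge r^{-b}/K$ smooth functions $g_i:\R^d\to[0,1]$ with disjoint supports such that
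\[
\|\nabla^2g_i\|\le Kr^{-2},\qquad\sum_i\mu(g_i+|\nabla g_i|^2)\le Kr^\gamma,\qquad\E\Big(\int_0^1g_i(X_s)ds\Big)^2\ge\frac{r^{b+\gamma}}K .
\]
Then $\cE(t)\ge t^{-\frac{2+\gamma/2}{4+b+\gamma}-2\ve}$ along a sequence $t\to\infty$.
\end{Lemma}

\begin{proof}
Let $m=r^{b+\gamma}$, $H=\lceil K\rceil$, $n=\lceil1/(mr^4)\rceil$ and $t=nH$. At least half of the indices satisfy $\mu(g_i)\le2K^2m$. Fix one. Let $S_j\in[0,H]$ be the integral of $g_i(\tilde X)$ over block $j$, and $S=\sum_{j<n}(S_j-\E S_j)$. We have $\E S_j\le CK^3m$ and $\E S_j^2\ge m/K$. The $S_j$ are nonnegative and non-adjacent blocks are independent, so for small $r$
\[
\E S^2\ge n\big(\E S_0^2-3(\E S_0)^2\big)\ge\frac{nm}{2K},\qquad\E S^4\le C\big(nH^3\E S_0+(nH\E S_0)^2\big)\le CK^8(nm)^2 .
\]
By H\"older's inequality, $\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge cK^{-11/2}\sqrt{nm}$. Dividing by $t$ and summing, we get $\E\sum_i|(\tilde\nu_t-\mu)(g_i)|\ge K^{-8}r^{2+\gamma}$.

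Apply Lemma \ref{dual}$(a)$ to $\sum_i\pm g_i$, with the signs of $(\tilde\nu_t-\mu)(g_i)$. With $w=\|\cW_2(\tilde\nu_t,\mu)\|_2$,
\[
K^{-8}r^{2+\gamma}\le K^{1/2}r^{\gamma/2}w+Kr^{-2}w^2 .
\]
Hence $w\ge2K^{-9}r^{2+\gamma/2}$, and \eqref{block} gives $\cE(t)\ge r^{2+\gamma/2+9\ve}$. Finally $r\ge t^{-1/(4+b+\gamma)}$.
\end{proof}

The second lemma, proved in the appendix, produces confluent equations.

\begin{Lemma}\label{tri}
Let $Z$ solve an SDE satisfying $(HL)$ and $(HC)$. Let $(Z,\Theta)$ solve an SDE with smooth coefficients that keeps $\Theta$ in a compact interval. Let $Y=G(Z,\Theta)$, where $G$ is smooth, $\partial_\theta G>0$ and $|\nabla_zG|\le C$. Assume that, for some $\alpha'>0$:

\noindent$(a)$ each It\^o coefficient $\Phi(z,\theta)$ of $Y$ satisfies $|\nabla_z\Phi|\le C$ and $|\partial_\theta\Phi|\le C\partial_\theta G$;

\noindent$(b)$ with $D_t=\partial_\theta G(Z_t,\Theta_t)\,\partial\Theta_t/\partial\Theta_0$, the It\^o drift of $D^2$ is $\mathcal R D^2$ with $\mathcal R\le-\alpha'$.

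\noindent Then, for small $\eta>0$, $(Z,\eta Y)$ solves an SDE satisfying $(HL)$ and $(HC)$ on the whole space. The same holds if $dY=(\Phi(Z)-\alpha'Y)dt+dW'$ with $\Phi$ Lipschitz. Several coordinates of either kind may be added at once.
\end{Lemma}

The factor $\eta$ only changes constants in Lemma \ref{rooms}, and we omit it. Distinct Brownian motions below are independent.

\subsection{Walls built by rare expansions}

\begin{proof}[Proof of Theorem \ref{lower} ii)]
\step{1}{The equation} Let $q\ge200$ and $\beta=q-4$. Let $\varrho\ge1$ be smooth and even, with $|\varrho'|\le1$ and $\varrho(z)=|z|$ for $|z|\ge2$. The scalar equation
\[
dZ=-\tfrac{q-1}2Z\,dt+\varrho(Z)\,dW
\]
satisfies $(HL)$ and $(HC)$. Its invariant density is $c|z|^{-q-1}$ for $|z|\ge2$.

Let $r_1$ be small, $r_{j+1}=e^{-1/r_j}$ and $\eta_j=(\log r_j)^{-2}$. We define a smooth even function $\tau(z)\in(0,1]$, equal to $1$ for $|z|\le2$, by prescribing $-\partial_u\log\tau\in[0,q^2]$, where $u=\log|z|$. This derivative equals $\beta$ on the stretches $\{\eta_jr_j^3\le\tau\le r_j\}$. It equals $q^2$ elsewhere, except on transition intervals of $u$-length $1$ next to these stretches and to $u=\log2$. Its derivatives are bounded independently of $r_1$. Define $R_j>0$ by $\tau(R_j)=r_j^3$. Then
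\begin{equation}\label{Rj}
\log R_j=\big(2/\beta+q^{-2}+o(1)\big)\log(1/r_j).
\end{equation}
Let $\psi$ be smooth, equal to $1$ on $[-\frac12,\frac12]$, positive on $(-1,1)$ and zero at $\pm1$. For a large constant $A$, consider on $[-1,1]$
\[
d\Theta=-A\tau(Z)^2\Theta\,dt+\beta\tau(Z)\psi(\Theta)\,dW'.
\]
Given $Z$, this is a time change of a fixed diffusion. So $(Z,\Theta)$ has a product invariant law, whose second factor has a positive continuous density on $(-1,1)$. Set $Y=G(Z,\Theta)$, where
\[
G(z,\theta)=\varrho(z)\int_0^\theta\sqrt{V(z,\theta')}\,d\theta',\qquad V=1+\sum_jV_j,\qquad V_j=\sum_{|i|\le1/(4r_j)}\frac{\eta_j^2r_j^2}{r_j^6+\tau(z)^2+(\theta-ir_j)^2}.
\]

\step{2}{Lipschitz continuity} Direct estimates give
\begin{equation}\label{Vj}
\int_{-1}^1\sqrt{V_j}\,d\theta\le C\eta_j|\log r_j|,\qquad\tau^2V_j\le r_j,\qquad V_j\le C\eta_j^2\ \text{ if }\tau\ge r_j\text{ or }|\theta|\ge\tfrac12 .
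\end{equation}
Thus $\int\sqrt V\,d\theta$ and $\tau\sqrt V$ are bounded. Let $D_1=\varrho\,\partial_z$, $D_2=\tau\partial_\theta$, and let $\mathcal D$ be a nonempty product of these operators. Put $x=\theta-ir_j$ and $v=(r_j^6+\tau^2+x^2)^{-1}$. By induction, $\mathcal Dv/v$ is a polynomial in $\tau^2v$ and $\tau xv$, with bounded coefficients and no constant term. Hence
\begin{equation}\label{DV}
|\mathcal DV_j|\le C\min(1,\tau/r_j^3)\,V_j .
\end{equation}
It follows that $|\partial_\theta\mathcal DG|\le C\partial_\theta G$ and $|\mathcal DG|\le C\varrho$. For the latter, use the bound on $\tau\sqrt V$ if $\mathcal D$ contains $D_2$, and that on $\int\sqrt V$ otherwise. The diffusion coefficients of $Y$ are $D_1G$ and $\beta\psi D_2G$, and its drift is
\[
\tfrac12D_1^2G-\tfrac12\big(\varrho'+(q-1)z/\varrho\big)D_1G+\tfrac12\beta^2\psi^2D_2^2G-A\tau\theta D_2G .
\]
So condition $(a)$ of Lemma \ref{tri} holds.

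\step{3}{Confluence} Let $\cL$ be the generator of $(Z,\Theta)$ and $\tilde\cL=\cL+2\varrho'D_1$. By It\^o's formula,
\[
\mathcal R=\Big[\frac{\cL\varrho^2}{\varrho^2}+\tau^2(\beta^2\psi'^2-2A)\Big]+\frac{\tilde\cL V}V+2\beta^2\tau\psi\psi'\frac{D_2V}V .
\]
We have $\cL\varrho^2=-(q-2)\varrho^2$ for $|z|\ge2$, and $\tau=1$ otherwise. So we can fix $A$ such that the bracket is at most $-2$. The last term vanishes for $|\theta|\le\frac12$, and is $O(\eta_1^2)$ by \eqref{Vj} and \eqref{DV}.

We claim that $\tilde\cL V_j\le C\eta_j(1+V_j)$. This follows from \eqref{Vj} and \eqref{DV} if $\tau\ge r_j$, if $|\theta|\ge\frac12$, or if $\tau\le\eta_jr_j^3$. In the remaining region $\partial_u=-\beta\tau\partial_\tau$, and
\[
2\tilde\cL+2A\tau\theta D_2=\partial_u^2-\beta\partial_u+\beta^2\tau^2\partial_\theta^2=\beta^2\tau^2\Big(\partial_\tau^2+\frac2\tau\partial_\tau+\partial_\theta^2\Big).
\]
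The last operator is the Laplacian of $\R^3\times\R$, with $\tau$ the radius in $\R^3$. The function $(c+|\cdot|^2)^{-1}$ is superharmonic in $\R^4$. Hence $\tilde\cL V_j\le C\tau V_j\le Cr_jV_j$, which proves the claim. Summing over $j$ gives $\tilde\cL V\le C\eta_1V$. Thus $\mathcal R\le-1$ when $r_1$ is small.

\step{4}{Rooms} Let $b=d-k'$. The process $X$ consists of $Z$, of $b$ coordinates $Y_l=G(Z,\Theta_l)$ with independent noises $W'_l$, and of $k'-1$ independent Ornstein--Uhlenbeck coordinates. It satisfies $(HL)$, $(HC)$ and $(H_{k'})$. Its invariant law is the image of the product law, and has all moments of order less than $q$.

Let $r=r_j$, $R=R_j$ with $j$ large, and $G_i(z)=G(z,ir)$ for $|i|\le1/(4r)$. If $z\ge R$ and $|\theta-ir|\le r^3$, then $\partial_\theta G\ge R\eta_jr^{-2}/\sqrt3\ge r^{-2}$. Therefore
\begin{equation}\label{wall}
z\ge R,\quad|G(z,\theta)-G_i(z)|\le r\quad\Longrightarrow\quad|\theta-ir|\le r^3 .
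\end{equation}
Let $\chi:\R\to[0,1]$ be smooth, zero on $(-\infty,\frac14]$ and equal to $1$ on $[\frac12,\infty)$. For $0\le i_1,\dots,i_b\le1/(5r)$, set
\[
g_{i_1\dots i_b}=\chi\Big(\frac zR-1\Big)\chi\Big(4-\frac zR\Big)\prod_{l=1}^b\chi\Big(\frac{y_l-G_{i_l}(z)}r\Big)\chi\Big(\frac{G_{i_l+1}(z)-y_l}r\Big).
\]
The supports are disjoint. The Hessians are $O(r^{-2})$, since $G_i'$ and $G_i''$ are bounded. By \eqref{wall}, the gradients are $O(1)$ outside a set of $\mu$-measure $O(r^2R^{-q})$, on which they are $O(1/r)$. Thus $\sum\mu(g+|\nabla g|^2)\le CR^{-q}$.

With probability at least $cR^{-q}r^b$, we have $Z_0\in[2R,3R]$ and each $\Theta_l$ starts in the middle third of $[i_lr,(i_l+1)r]$. Given this, with probability at least $c$, during one unit of time $Z$ stays in $[\frac32R,\frac72R]$ and each $\Theta_l$ moves by $O(r^3)$. Then $g_{i_1\dots i_b}(X_s)=1$ on $[0,1]$.

By \eqref{Rj}, Lemma \ref{rooms} applies with $\gamma=2$ and $\ve=20/q$. Hence $\cE(t)\ge t^{-3/(b+6)-40/q}$ along a sequence, and $q$ is arbitrarily large.
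\end{proof}

\subsection{Three noisy directions in dimension four}

Here a planar process $Z$ turns about the origin once per unit of time. At each turn its modulus selects a binary digit, which is written into the degenerate coordinate. Near the boundary between two digits the writing is blurred, and a third noisy coordinate $F$ remembers these accidents. Where $F$ is small, the degenerate coordinate is then confined to a Cantor set of dimension close to one.

\begin{proof}[Proof of Theorem \ref{lower} iii)]
By Theorem \ref{upper}, it suffices to prove $\zeta^*_{4,3}\le\frac25$. We fix $q\ge4$. We then choose $\ve,\sigma,\ell,\delta,1/R_0$ in this order, each small in terms of the previous ones. Constants may depend on all of them.

\step{1}{The equation} Let $\beta$ be a standard Brownian motion in $\mathbb C$, $W$ a scalar one, and
\[
dZ=\big(2\pi i-\tfrac{q-1}2\sigma^2\big)Z\,dt+\sigma Z\,dW+d\beta .
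\]
This equation satisfies $(HL)$ and $(HC)$. Its invariant law is rotation invariant, and the scalar diffusion $|Z|$ has an invariant density of order $x^{-q-1}$ at infinity. Write $Z=e^{U+2\pi i\phi}$. Then
\begin{equation}\label{polar}
dU=-\tfrac q2\sigma^2dt+\sigma dW+\mathrm{Re}\frac{d\beta}Z,\qquad d\phi=dt+dM,\qquad dM=\frac1{2\pi}\mathrm{Im}\frac{d\beta}Z .
\end{equation}
We call $\{\dist(\phi,\Z)\le\delta\}$ the \emph{window}, and set
\[
\mathcal P_m=\{\dist(\phi,\Z)\le m\delta,\ \dist(U,\ell\Z)\le m\ve\ell\},\qquad\rho=2^{-1-\ve}.
\]
Choose smooth functions as follows.
\begin{itemize}
\item $\lambda(\phi)\ge0$ is $1$-periodic and supported in the window, with $\int_0^1\lambda=\log(1/\rho)$.
\item $\mathsf d(U)\in[0,1]$ is $2\ell$-periodic, and equals $n\bmod2$ on $[(n+\ve)\ell,(n+1-\ve)\ell]$.
\item $\varphi(U,\phi)\in[0,1]$ is periodic in both variables, equal to $1$ on $\mathcal P_2$ and to $0$ outside $\mathcal P_3$.
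\item $\chi\in[0,1]$ is a fixed function of $|Z|/R_0$, zero for $|Z|\le R_0$ and equal to $1$ for $|Z|\ge2R_0$.
\item $\psi(\theta)$ equals $1$ on $[-2,2]$ and is supported in $(-3,3)$.
\end{itemize}
With $\circ$ denoting the Stratonovich integral, define
\begin{align*}
dF&=\big(\chi\varphi|Z|-\tfrac\ve{24}F\big)dt+dW',\\
d\Theta&=-\big(\chi\lambda\,(\Theta-\mathsf d)+2(1-\chi)\Theta\big)dt+dN,\qquad dN=-\chi\lambda\,(\Theta-\mathsf d)\psi(\Theta)\circ dM .
\end{align*}
The interval $[-3,3]$ is invariant for $\Theta$. Let $\varrho=(1+|Z|^2)^{1/2}$, $Y=\varrho\,\Theta$ and $X=(Z,F,Y)$.

The It\^o coefficients of $\Theta$ are bounded, with bounded $\theta$-derivatives and with $z$-gradients $O(1/\varrho)$. This gives condition $(a)$ of Lemma \ref{tri}. Since $d\langle M\rangle=(2\pi|Z|)^{-2}dt$,
\[
\mathcal R=\frac{2-(q-2)\sigma^2|Z|^2}{1+|Z|^2}-2\chi\lambda-4(1-\chi)+O(R_0^{-2}),
\]
which is bounded above by a negative constant for large $R_0$. So $X$ satisfies $(HL)$ and $(HC)$. The noises $\beta$ and $W'$ give $(H_3)$. In the stationary regime, extended to negative times,
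\begin{equation}\label{flag}
F_s=\int_{-\infty}^se^{-\ve(s-u)/24}\,(\chi\varphi|Z|)_u\,du+F^0_s,
\end{equation}
where $F^0$ is an Ornstein--Uhlenbeck process. Thus $\mu$ has all moments of order less than $q$.

\step{2}{Writing digits} Let $J$ be a large integer, $r=\rho^J$ and $R=e^{\ve J}$. Gaussian tail bounds show that, outside an event of probability $O(e^{-cJ^2})$, the following holds on $[0,73J]$. We have $|F^0|\le J$. The process $W$ oscillates by at most $\ve\ell$ on each interval of length $J^{-2}$. Until $|Z|$ first falls to $R^{3/4}$, both $|\int_0^\cdot d\beta/Z|$ and $|\int_0^\cdot dN|$ are at most $R^{-1/2}$. We discard the exceptional event, whose probability is smaller than any power of $r$.

Suppose that $|Z|>R^{3/4}$ and that $Z$ avoids $\mathcal P_1$ on $[0,T]$, where $3J\le T\le73J$. Variation of constants gives
\[
\dist(\Theta_s,[0,1])\le3\exp\Big(-\int_0^s\lambda(\phi_u)du\Big)+2R^{-1/2},
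\]
so $|\Theta|<2$ on $[3,T]$. There, $d\Theta=-(\Theta-\mathsf d)\lambda(\phi)\circ d\phi$. Hence $\Theta$ is constant outside the window. During each visit to the window, $\mathsf d\in\{0,1\}$ is constant, and so is $(\Theta-\mathsf d)\exp\int^\phi\lambda$. A visit that ends on the side where it began has no effect. Backward crossings do not occur, as $|M|\le R^{-1/2}$. A forward crossing applies exactly the map
\[
S_{\mathsf d}(\theta)=\mathsf d+\rho(\theta-\mathsf d).
\]
Let $\mathcal C\subset[0,1]$ be the Cantor set generated by $S_0$ and $S_1$. There are more than $2J$ crossings in $[3,T]$. So, if $\phi_T$ is outside the window,
\begin{equation}\label{cantor}
\dist(\Theta_T,\mathcal C)\le r^2 .
\end{equation}

\step{3}{The gaps are nearly empty} Let $\mathcal O=\{|Z|\ge R,\ |F|\le R^{1/2},\ \phi\in[\frac14,\frac34]+\Z\}$. We claim that
\begin{equation}\label{gaps}
\mu\big(\mathcal O\cap\{\dist(\Theta,\mathcal C)>r^2\}\big)=O(r^2).
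\end{equation}
Take $T=3J$ and $p=12/\ve$. The generator of $Z$ satisfies $\cL|z|^p\le p^2\sigma^2|z|^p+C$. Use the strong Markov property at the first time when $|Z|\le R^{3/4}$. For $\sigma\le\ve/24$ we get
\[
\P\Big(\min_{[0,T]}|Z|\le R^{3/4},\ |Z_T|\ge R\Big)\le CR^{-p/4}e^{p^2\sigma^2T}\le Ce^{-2J}\le Cr^2 .
\]
Suppose then that $X_T\in\mathcal O$ and $|Z|>R^{3/4}$ on $[0,T]$. If $Z$ met $\mathcal P_1$, it would spend a time at least $J^{-2}$ in $\mathcal P_2$ during $[0,T]$. By \eqref{flag} we would have $F_T\ge R^{-1/8}J^{-2}R^{3/4}-J>R^{1/2}$, a contradiction. So \eqref{cantor} holds, and \eqref{gaps} follows by stationarity.

The set $\mathcal C$ is covered by the $2^J$ intervals $I_w=S_{w_1}\circ\dots\circ S_{w_J}([0,1])$, which are at mutual distance at least $cr$. Take smooth $h_w:\R\to[0,1]$ with disjoint supports, equal to $1$ on the $cr/4$-neighbourhood of $I_w$, with $h_w'=O(r^{-1})$ and $h_w''=O(r^{-2})$. Take a smooth $\chi_R(Z,F)\in[0,1]$, supported in $\mathcal O$, with first and second derivatives $O(1)$, and equal to $1$ when $|Z|\ge2R$, $|F|\le\frac12R^{1/2}$ and $\phi\in[\frac13,\frac23]+\Z$. Set
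\[
g_w=\chi_R(Z,F)\,h_w(Y/\varrho).
\]
The Hessians are $O(r^{-2})$, and \eqref{gaps} gives $\sum_w\mu(g_w+|\nabla g_w|^2)=O(1)$.

\step{4}{Every room is visited} We have $\P(|F_0|>R^3)=o(R^{-2q})$. Hence, with probability at least $cR^{-2q}$,
\[
|Z_0|\ge R^2,\qquad\phi_0\in[0.4,0.5],\qquad|F_0|\le R^3 .
\]
Let $\bar U_s=U_0-\frac q2\sigma^2s+\sigma W_s$ and $\bar\phi_s=\phi_0+s$. Say that $[n,n+1]$ is \emph{clean with digit} $i$ if two conditions hold on it. First, $\bar U$ oscillates by at most $\sqrt\sigma$. Second, $\dist(\bar U,\ell\Z)>4\ve\ell$ and $\mathsf d(\bar U)=i$ whenever $\dist(\bar\phi,\Z)\le4\delta$.

The first condition has probability close to $1$ for small $\sigma$. The phase $\bar\phi$ is an integer at a time between $n+0.5$ and $n+0.6$. For small $\ell$, the value of $\bar U$ at that time is nearly uniform modulo $2\ell$, given the past up to time $n$. For small $\delta$, it moves by much less than $\ve\ell$ in time $8\delta$, with probability close to $1$. So each digit has conditional probability at least $\frac12-5\ve$.

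Let $T=72J$ and fix $w$. With conditional probability at least $2^{-J}(1-10\ve)^{T+1}$, the first $T+1$ unit intervals are clean and the last $J$ digits before $T$ are $w_J,\dots,w_1$. On this event $|\bar U-U_0|\le73J\sqrt\sigma\le\ve J/2$. By \eqref{polar} and Step 2, on $[0,T+1]$ the pair $(U,\phi)$ stays within $R^{-1/2}$ of $(\bar U,\bar\phi)$, we have $|Z|\ge2R$, and $Z$ avoids $\mathcal P_3$. On $[T,T+\frac1{10}]$ we then have $|F|\le e^{-\ve T/24}R^3+2J=1+2J$, and $\dist(\Theta,I_w)\le r^2$ by Step 2. So $g_w(X_s)=1$ on this interval. By stationarity,
\[
\E\Big(\int_0^1g_w(X_s)ds\Big)^2\ge cR^{-2q}2^{-J}(1-10\ve)^{72J}\ge r^{1+C_0q\ve}
\]
for large $J$, where $C_0$ is a numerical constant.

Since $2^J=r^{-1/(1+\ve)}$, Lemma \ref{rooms} applies with $b=1$, $\gamma=0$ and $C_0q\ve$ in place of $\ve$. It gives $\cE(t)\ge t^{-2/5-2C_0q\ve}$ along a sequence. For each $q$ the number $\ve$ is arbitrarily small, so $\zeta^*_{4,3}\le\frac25$.
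\end{proof}

\small
\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{poinc}}

Suppose first that $B$, $\Sigma$ and $f$ are smooth, with bounded derivatives of every positive order. By $(HC)$, the derivative $\nabla X_s$ of the flow satisfies $\E|\nabla X_s\,v|^2\le e^{-\alpha s}|v|^2$. The Cauchy--Schwarz inequality then gives $|\nabla P_sf|^2\le e^{-\alpha s}P_s|\nabla f|^2$. It\^o's formula for $P_{T-s}f(X_s)$ yields
\[
\|f-\mu(f)\|_\mu^2=\|P_Tf-\mu(f)\|_\mu^2+\int_0^T\|\Sigma^\top\nabla P_sf\|_\mu^2\,ds ,
\]
and the result follows as $T\to\infty$.

Mollifying $(B,\Sigma)$ at scale $1/n$ preserves $(HL)$ and, by Jensen's inequality, $(HC)$. A solution $X^n$ of the mollified equation satisfies $\|X^n_s-X_s\|_2^2\le e^{-\alpha s/2}\|X_0^n-X_0\|_2^2+Cn^{-2}$. So the stationary solutions can be coupled to converge in $L^2$, uniformly in time, and the inequality passes to the limit. A general $f$ is a limit, locally in $C^1$, of smooth compactly supported $f_n$ with $|\nabla f_n(x)|\le C(1+|x|)$. Dominated convergence concludes the proof. \qed

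\subsection{Proof of Lemma \ref{tri}}

The pair $(Z,Y)$ lives in a region $\{G_-(z)\le y\le G_+(z)\}$ with $G_\pm$ Lipschitz. Let $\mathfrak b(z,y)$ and $\mathfrak s(z,y)$ be the drift and the diffusion row of $Y$ there. In these variables, $\partial_y=(\partial_\theta G)^{-1}\partial_\theta$, and the $z$-gradient at fixed $y$ is $\nabla_z-(\nabla_zG)\partial_y$. So $(a)$ shows that $\mathfrak b$ and $\mathfrak s$ have bounded gradients. The process $D$ is proportional to $\partial Y_t/\partial Y_0$, so $(b)$ reads $2\partial_y\mathfrak b+|\partial_y\mathfrak s|^2\le-\alpha'$.

Let $\bar y$ be the projection of $y$ on $[G_-(z),G_+(z)]$. Extend the coefficients as $\mathfrak b(z,\bar y)-\alpha'(y-\bar y)$ and $\mathfrak s(z,\bar y)$. They are Lipschitz, and for each $z$ the last inequality holds for almost every $y$. The coefficients of the second kind of coordinate have the same two properties. Integrating in $y$ and using Young's inequality, the increments between any two points satisfy
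\[
2\,\Delta\mathfrak b\,\Delta y+|\Delta\mathfrak s|^2\le-\tfrac{\alpha'}2|\Delta y|^2+C|\Delta z|^2 .
\]
Multiply by $\eta^2$, sum over the added coordinates, and add $(HC)$ for $Z$. For small $\eta$ this is $(HC)$ for $(Z,\eta Y)$. \qed

\end{document}
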